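# A Short Regret Analysis for Repeated Contextual Auctions with Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns prices from a returning buyer invites that buyer to mislead him. Amin, Rostamizadeh and Syed showed that their LEAP algorithm nevertheless has $\tilde O(T^{2/3})$ regret when the buyer discounts the future and her value is linear in a context vector. We give a short, self-contained proof of their theorem, for the same algorithm and with the same assumptions and constants. The proof never counts the buyer's lies. Discounting confines lies to prices near her value, so under random prices they bias the seller's gradients by at most a deterministic, summable amount. One exponential-moment recursion then handles bias and noise together. For second-price auctions with $K$ buyers, the argument reduces the dependence on $K$ from $\sqrt K$ to $\sqrt{\log K}$.

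## 1 Introduction

Advertisers on an ad exchange see a description of each impression before they bid, and often only one of them wants it. The publisher's reserve then acts as a posted price. A publisher who tunes this price from past sales faces a buyer with a reason to refuse good offers today in order to get better ones later.

Amin, Rostamizadeh and Syed [2] proposed the LEAP algorithm for this problem. It posts random prices for a while, fits a linear model of the buyer's value by stochastic gradient descent (SGD), and then prices slightly below the fitted value. Their main result [2, Theorem 2] bounds its regret against a surplus-maximizing buyer by $\tilde O(T^{2/3})$.

Their proof is organized around the number of lies, a random variable that the buyer controls. A Chernoff bound shows that few prices fall near the buyer's value. It follows that many lies are expensive, and a conditioning argument turns this into a tail bound on their number. The SGD recursion is then unrolled with corrupted gradients and closed using a martingale inequality and an induction imported from Rakhlin, Shamir and Sridharan [11]. Eight lemmas are involved in all.

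The contribution of this paper is a proof that needs none of these steps. It rests on two observations.

1. In round $t$, an optimal buyer lies only if the price is within $\rho_t$ of her value. The numbers $\rho_t$ are deterministic, and their sum is bounded independently of $T$.
2. At a uniformly random price, such a buyer accepts with probability within $\rho_t$ of her value. Her strategy therefore enters the analysis of SGD only as a shift of the mean in Hoeffding's lemma.

Hoeffding's lemma and Markov's inequality are each used once in the proof, and there is no union bound.

Section 2 describes the model. Section 3 analyzes LEAP against any buyer who lies only at prices near her value. Section 4 shows that a surplus-maximizing buyer is of this kind and deduces the theorem. Section 5, which the main proof does not need, treats suboptimal buyers and multiple buyers.

**Related Work:** Strategic regret against a discounting buyer was introduced in [1]. The contextual model, the algorithm, the use of uniform prices to obtain gradients, and the passage from estimation error to regret all come from [2]. We know of no other proof of that paper's theorem.

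Both of our ingredients have precedents. The principle that a discounting agent approximately best-responds when the consequences of her actions are delayed appears in the pricing work of Mohri and Muñoz Medina [10] and Drutsa [4]. Haghtalab, Lykouris, Nietert and Wei [7, Proposition 2.1] state it in general and combine it with learning algorithms that tolerate small perturbations. Our Lemma 2 is that argument, applied to the delay already present in LEAP. Bounding the error of SGD by a recursion on its moment generating function is a method of Harvey, Liaw, Plan and Randhawa [8, Theorem 4.1], and our Lemma 1 is closest to the exponential supermartingale of Chen, Feng and Wang [3]. Those two analyses assume unbiased gradients. What we add is the observation that, for LEAP, the first idea supplies exactly the kind of bias that the second can absorb.

Other contextual pricing algorithms are studied in [5, 6, 12]. In particular, Zhiyanov and Drutsa [12] obtain $O(\log^2 T)$ regret with a bisection method analyzed through integral geometry. These results do not bound the regret of LEAP.

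## 2 Preliminaries

We use the model of [2]. In each round $t=1,\dots,T$, a context $\mathbf x_t$ with $\|\mathbf x_t\|\le1$ is drawn from a distribution $\mathcal D$, independently of the past, and shown to both parties. The buyer's value is $v_t=\mathbf w^*\cdot\mathbf x_t\in[0,1]$, where $\mathbf w^*$ lies in the Euclidean unit ball $\mathcal W$ and is unknown to the seller. The seller posts a price $p_t$. The buyer accepts ($a_t=1$) or rejects ($a_t=0$), using what she has seen so far and possibly private coins. The seller's regret is
$$R(T)=\mathrm E\Big[\sum_{t=1}^T (v_t-a_tp_t)\Big].$$
The *truthful* response is $a_t=\mathbf 1\{p_t\le v_t\}$, and the other response is a *lie*. We write $\mathrm E_t$ for expectation conditioned on the first $t-1$ rounds and the buyer's coins. Logarithms are natural.

The only result we quote is **Hoeffding's lemma** [9]: if $|X|\le c$ for a constant $c$, then $\mathrm E[e^X]\le \exp(\mathrm E[X]+c^2/2)$.

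## 3 Nearly Truthful Buyer

We begin by recalling the algorithm. Here $\Pi_{\mathcal W}$ is Euclidean projection, and $n$ is the quantity called $T_\alpha$ in [2].

---

**Algorithm 1** LEAP [2]

- Given $0<\alpha<1$, $\epsilon>0$ and $\lambda>0$, set $n=\lceil\alpha T\rceil$ and $\mathbf w_1=\mathbf 0$.
- For $t=1,\dots,n$ (learning phase):
  - Post an independent uniform price $p_t\in[0,1]$ and observe $a_t$.
  - Set $\mathbf g_t=2(\mathbf w_t\cdot\mathbf x_t-a_t)\mathbf x_t$ and $\mathbf w_{t+1}=\Pi_{\mathcal W}\big(\mathbf w_t-\frac1{\lambda t}\mathbf g_t\big)$.
- For $t=n+1,\dots,T$ (exploit phase):
  - Post $p_t=\mathbf w_{n+1}\cdot\mathbf x_t-\epsilon$.

---

As in [2], the parameter $\lambda$ is tied to the context distribution throughout.

**Assumption 1.** *Every eigenvalue of $2\mathrm E_{\mathbf x\sim\mathcal D}[\mathbf x\mathbf x^\top]$ is at least $\lambda$.*

Write $\mathbf z_t=\mathbf w_t-\mathbf w^*$ for the seller's error. The norm bounds in the model give $\|\mathbf z_t\|\le2$, $\|\mathbf g_t\|\le4$ and $\lambda\le2$.

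We say that a buyer has *slack* $B$ if there are constants $\rho_t\ge0$, with $\sum_{t\le n}\rho_t\le B$ and $\rho_t=0$ for $t>n$, such that almost surely she tells no lie in a round with $|v_t-p_t|>\rho_t$. A truthful buyer has slack $0$. Slack limits how far the buyer can bias the gradient.

**Proposition 1.** *For such a buyer and every $t\le n$, we have $\mathrm E_t[\mathbf g_t\cdot\mathbf z_t]\ge\lambda\|\mathbf z_t\|^2-4\rho_t$.*

*Proof.* She accepts prices below $v_t-\rho_t$ and rejects prices above $v_t+\rho_t$. Since $p_t$ is uniform, $|\mathrm E_t[a_t\mid\mathbf x_t]-v_t|\le\rho_t$. Now write
$$\mathbf g_t\cdot\mathbf z_t=2(\mathbf z_t\cdot\mathbf x_t)^2+2(v_t-a_t)(\mathbf z_t\cdot\mathbf x_t).$$
Under $\mathrm E_t$, the first term has mean at least $\lambda\|\mathbf z_t\|^2$ by Assumption 1. The second has mean at least $-4\rho_t$, because $|\mathbf z_t\cdot\mathbf x_t|\le2$. $\square$

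The next lemma is the entire analysis of SGD.

**Lemma 1.** *If the buyer has slack $B$ and*
$$n\epsilon^2\ \ge\ \frac{32\log(2n)}{\lambda^2}+\frac{8B}{\lambda},\tag{1}$$
*then $\Pr[\|\mathbf z_{n+1}\|\ge\epsilon]\le n^{-1/2}$.*

*Proof.* Define
$$Y_t=\frac{\lambda^2t}{32}\|\mathbf z_{t+1}\|^2,\qquad u_t=\frac{\lambda^2}{32}\|\mathbf z_t\|^2,\qquad X_t=-\frac{\lambda}{16}\,\mathbf g_t\cdot\mathbf z_t .$$
Projecting onto $\mathcal W$ does not increase the distance to $\mathbf w^*$, so
$$\|\mathbf z_{t+1}\|^2\le\|\mathbf z_t\|^2-\frac{2}{\lambda t}\,\mathbf g_t\cdot\mathbf z_t+\frac{16}{\lambda^2t^2}.$$
Multiplying by $\lambda^2t/32$ gives
$$Y_t\le Y_{t-1}+u_t+X_t+\frac1{2t}.$$
Proposition 1 says that $\mathrm E_t[X_t]\le-2u_t+\lambda\rho_t/4$. Also $|X_t|\le\lambda\|\mathbf z_t\|/4=\sqrt{2u_t}$, and $u_t$ is determined before round $t$. Hoeffding's lemma therefore gives $\mathrm E_t[e^{X_t}]\le\exp(-u_t+\lambda\rho_t/4)$. The terms $u_t$ cancel, leaving
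$$\mathrm E_t[e^{Y_t}]\le e^{Y_{t-1}}\exp\Big(\frac{\lambda\rho_t}4+\frac1{2t}\Big).$$
The last factor is deterministic. Since $Y_0=0$ and $\sum_{t\le n}1/t\le1+\log n$, we get $\mathrm E[e^{Y_n}]\le2\sqrt n\,e^{\lambda B/4}$. If $\|\mathbf z_{n+1}\|\ge\epsilon$, then $e^{Y_n}\ge2n\,e^{\lambda B/4}$ by (1). Markov's inequality finishes the proof. $\square$

**Theorem 1.** *Suppose the buyer has slack $B$. If (1) holds, or if $\epsilon\ge1$, then $R(T)\le n+4\epsilon T$.*

*Proof.* Each learning round contributes at most $1$ to the regret. In an exploit round, $v_t-p_t=\epsilon-\mathbf z_{n+1}\cdot\mathbf x_t$, so the round contributes at most $2+\epsilon$ whatever the buyer does. If $\|\mathbf z_{n+1}\|<\epsilon$, then $0<v_t-p_t<2\epsilon$, so she accepts and the round contributes at most $2\epsilon$. Hence
$$R(T)\le n+T\big(2\epsilon+2\Pr[\|\mathbf z_{n+1}\|\ge\epsilon]\big).\tag{2}$$
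It remains to see that the probability is at most $\epsilon$. This is trivial if $\epsilon\ge1$. Otherwise it follows from Lemma 1, because (1) and $\lambda\le2$ imply $\epsilon\ge2n^{-1/2}$. $\square$

## 4 Surplus-Maximizing Buyer

We now turn to the strategic buyer of [2], who has a discount factor $\gamma\in(0,1)$.

**Assumption 2.** *The buyer knows the seller's algorithm and uses a strategy that maximizes $\mathrm E\big[\sum_{t=1}^T\gamma^{t-1}a_t(v_t-p_t)\big]$.*

**Bounding the slack:** A lie is paid for at once, but it cannot affect any price before round $n+1$. Early lies must therefore be very cheap.

**Lemma 2.** *A surplus-maximizing buyer has slack $B_\gamma=\dfrac{\log(2e/(1-\gamma))}{\log(1/\gamma)}$.*

*Proof.* Let $c=2/(1-\gamma)$. Set $\rho_t=\min\{1,c\gamma^{n+1-t}\}$ for $t\le n$, and $\rho_t=0$ for $t>n$. Then
$$\sum_{t\le n}\rho_t\le\int_0^\infty\min\{1,c\gamma^s\}\,ds=\frac{1+\log c}{\log(1/\gamma)},\tag{3}$$
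which equals $B_\gamma$.

Fix $t$, and let $A$ be the event that she lies in round $t$ although $|v_t-p_t|>\rho_t$. We must show that $\Pr[A]=0$. This is clear if $\rho_t=1$, so assume $\rho_t<1$. Consider the strategy that agrees with hers except that, on $A$, it is truthful from round $t$ onward. This is a legitimate strategy, since she knows in round $t$ whether she is about to tell such a lie. Run both strategies with the same contexts, learning prices and coins.

On $A$, the change gains $\gamma^{t-1}|v_t-p_t|>\gamma^{t-1}\rho_t$ in round $t$. In a later round, the truthful surplus $\max\{v-p,0\}$ is the best available at price $p$ and is $1$-Lipschitz in $p$. So the undiscounted loss in that round is at most the change in its price.

If $t>n$, no price changes. If $t\le n$, only exploit prices change, each by at most $2$, the diameter of $\mathcal W$. The later losses then total at most $2\sum_{s>n}\gamma^{s-1}\le c\gamma^n=\gamma^{t-1}\rho_t$.

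In both cases the new strategy does strictly better on $A$ and equally well off $A$. Assumption 2 forces $\Pr[A]=0$. $\square$

**Main result:** All that remains is to check that the value of $\epsilon$ chosen in [2] is large enough.

**Theorem 2** ([2, Theorem 2])**.** *Let $0<\gamma<1$, and let $0<\alpha<1$ satisfy $n=\lceil\alpha T\rceil\ge4$. With $G=4$, put*
$$N_1=\frac{(624\log(2\sqrt n\log n)+e^2)G^2}{\lambda^2},\qquad N_2=\frac{4e^2\log(128\sqrt n\log(4\sqrt n)+1)}{\lambda\log(1/\gamma)}.$$
*Against a surplus-maximizing buyer, LEAP with $\epsilon=\sqrt{(N_1+N_2)/n}$ satisfies*
$$R(T)\le2\alpha T+4\sqrt{\frac T\alpha}\,\sqrt{N_1+N_2}.$$
*In particular, $\alpha=T^{-1/3}$ gives $R(T)=O\Big(T^{2/3}\sqrt{\frac{\log T}{\log(1/\gamma)}}\Big)$.*

*Proof.* We verify the hypothesis of Theorem 1 with the slack $B_\gamma$ from Lemma 2. There is nothing to check if $\epsilon\ge1$, so let $\epsilon<1$. Using $\lambda\le2$ and $\log(1/\gamma)\le(1-\gamma)/\gamma$, we have
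$$n>N_1+N_2\ge1+\frac1{\log(1/\gamma)}\ge\frac1{1-\gamma}.$$
Thus $B_\gamma\le\log(2en)/\log(1/\gamma)$, and (1) follows by comparing terms:
$$\frac{32\log(2n)}{\lambda^2}=\frac{64\log\sqrt{2n}}{\lambda^2}\le N_1,\qquad \frac{8B_\gamma}{\lambda}\le\frac{16\log\sqrt{2en}}{\lambda\log(1/\gamma)}\le N_2 .$$
Theorem 1 now gives $R(T)\le n+4T\sqrt{(N_1+N_2)/n}$. The claim follows because $\alpha T\le n\le2\alpha T$. $\square$

The explicit inequality holds for all $\lambda$ and $\gamma$ allowed by the model. Its $O(\cdot)$ summary treats $\lambda$ as a constant and $\gamma$ as bounded away from $0$.

The proof also suggests a better tuning. Take $\alpha=T^{-1/3}$ and choose $\epsilon$ to make (1) an equality with $B=B_\gamma$. For constant $\lambda$ this gives $R(T)=O\big(T^{2/3}\sqrt{\log T+B_\gamma}\big)$, in which the buyer's patience no longer multiplies $\log T$.

## 5 Extensions

Lemma 2 compares the buyer with a separate deviation for each round, whereas [2] compares her only with the always-truthful strategy. That single comparison is enough for our method too. Let
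$$C=\sum_{t\le n}\gamma^{t-1}|v_t-p_t|\,\mathbf 1\{\text{lie in round }t\}$$
be the discounted cost of the lies told in the learning phase.

**Corollary 1.** *Suppose that responses are truthful in the exploit phase and that $\mathrm E[C]\le K\gamma^n/(1-\gamma)$ for some $K\ge1$. If $\epsilon\ge1$, or if (1) holds with $B=\frac{\log(eK\sqrt n/(1-\gamma))}{\log(1/\gamma)}$, then $R(T)\le n+4\epsilon T$.*

*Proof.* Inequality (2) still holds, and it settles the case $\epsilon\ge1$. Otherwise, define $\rho_t$ as in Lemma 2 but with $c=K\sqrt n/(1-\gamma)$. By (3), $\sum_t\rho_t\le B$. By Markov's inequality, $C\le c\gamma^n$ with probability at least $1-n^{-1/2}$, and on that event every lie has $|v_t-p_t|\le\rho_t$.

Form a second sequence of responses by correcting each lie with $|v_t-p_t|>\rho_t$. This sequence does not look ahead and has slack $B$, so Lemma 1 applies to the iterates computed from it. On the event above, these are the actual iterates. Hence $\Pr[\|\mathbf z_{n+1}\|\ge\epsilon]\le2n^{-1/2}\le\epsilon$, and (2) gives the claim. $\square$

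**Suboptimal Buyers:** Suppose the buyer is truthful in the exploit phase and merely does no worse in expectation than a truthful buyer. Her lies gain at most $2\gamma^n/(1-\gamma)$ in the exploit phase, so Corollary 1 applies with $K=2$. When the $\epsilon$ of Theorem 2 is below $1$, we again have $1/(1-\gamma)<n$. Since $24<4e^2$,
$$\frac{8B}\lambda\le\frac{8\log(2en^{3/2})}{\lambda\log(1/\gamma)}\le\frac{24\log(2\sqrt n)}{\lambda\log(1/\gamma)}\le N_2 .$$
So Theorem 2 holds unchanged for this buyer.

**Multiple Buyers:** Following [2, Section 5], let $K\ge2$ buyers with discount factor $\gamma$ take part in second-price auctions with reserve $p_t$. Values and bids are nonnegative, and the largest value is $v_t=\mathbf w^*\cdot\mathbf x_t$. Values depend neither on bids nor on future rounds, and each bid is a function of the bidder's value and the reserves so far. The buyers bid their values in the exploit phase, and none of them can gain in expectation by switching unilaterally to bidding her value in every round.

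Run LEAP with $a_t=1$ exactly when some bid meets the reserve. Revenue is at least $a_tp_t$, so $R(T)$ bounds the expected gap between $\sum_t v_t$ and total revenue.

We assign lies to buyers as in [2]. If a sale occurs with $p_t>v_t$, the lie belongs to the winner. If no sale occurs with $p_t\le v_t$, it belongs to a buyer of value $v_t$. A buyer who switches to bidding her value gains at least $|v_t-p_t|$ in each round assigned to her. She loses nothing in the other learning rounds, since truthful bidding is dominant in a single second-price auction, and she loses at most $1$ in each exploit round. Summing over the buyers gives $\mathrm E[C]\le K\gamma^n/(1-\gamma)$.

Now apply Corollary 1 with $\alpha=T^{-1/3}$ and equality in (1). For fixed $\lambda$ and $\gamma$ we obtain
$$R(T)=O\big(T^{2/3}\sqrt{\log(KT)}\big),$$
compared with $O\big(T^{2/3}\sqrt{K\log T}\big)$ for the tuning in [2, Corollary 1].

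## 6 Conclusion

The regret bound for LEAP follows from one deviation argument and one exponential-moment recursion. Random prices connect the two, by turning a limit on where the buyer lies into a limit on the bias of the gradient. It would be interesting to know whether the same view shortens the analysis of algorithms for noisy valuations, such as those of [5, 6].

## References

[1] K. Amin, A. Rostamizadeh and U. Syed. Learning prices for repeated auctions with strategic buyers. *NIPS*, 2013.

[2] K. Amin, A. Rostamizadeh and U. Syed. Repeated contextual auctions with strategic buyers. *NIPS*, pages 622–630, 2014.

[3] K. Chen, Y. Feng and T. Wang. Revisiting stochastic gradient descent for strongly convex objectives: tight uniform-in-time bounds. arXiv:2508.20823, 2025.

[4] A. Drutsa. On consistency of optimal pricing algorithms in repeated posted-price auctions with strategic buyer. arXiv:1707.05101, 2017.

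[5] N. Golrezaei, P. Jaillet and J. C. N. Liang. Incentive-aware contextual pricing with non-parametric market noise. *AISTATS*, 2023.

[6] N. Golrezaei, A. Javanmard and V. Mirrokni. Dynamic incentive-aware learning: robust pricing in contextual auctions. arXiv:2002.11137, 2020.

[7] N. Haghtalab, T. Lykouris, S. Nietert and A. Wei. Learning in Stackelberg games with non-myopic agents. *EC*, 2022. arXiv:2208.09407.

[8] N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019. arXiv:1812.05217.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[10] M. Mohri and A. Muñoz Medina. Optimal regret minimization in posted-price auctions with strategic buyers. *NIPS*, 2014.

[11] A. Rakhlin, O. Shamir and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012. arXiv:1109.5647.

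[12] A. Zhiyanov and A. Drutsa. Bisection-based pricing for repeated contextual auctions against strategic buyer. *ICML*, pages 11469–11480, 2020.
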